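# ON THE DOMAIN SIZE NEEDED FOR KRIGING WITH A NONPARAMETRIC COVARIANCE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

A zero-mean stationary Gaussian field is observed at $n$ independent random sites in a cube of volume $\lambda$, where $1\le\lambda\le n$. We ask when a nonparametric covariance estimator can be used for kriging at no asymptotic cost. The covariance is taken to be compactly supported, with a spectral density that decays at some polynomial rate and obeys a doubling condition excluding infinite smoothness. Neither isotropy nor a nugget is required. For uniformly distributed sites, efficient kriging throughout this class is possible if and only if $\lambda/\log n\to\infty$. In that case a positive definite estimator has relative excess prediction error $O_p\{(\log n/\lambda)^{1/2}\}$ and gives asymptotically exact prediction intervals. The rate is minimax optimal for $\lambda\le n/\log n$. Efficiency extends to covariances of Matérn type.

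*AMS subject classifications.* Primary 62M30; secondary 62G05, 62C20.

*Key words and phrases.* Covariance, kriging, minimax rate, mixed-domain asymptotics, nugget, random sampling.

## 1. Introduction

In geostatistics a covariance function is estimated mainly so that it can be inserted into the kriging equations. This is why the estimator must be positive semidefinite. Shapiro and Botha (1991) and Hall, Fisher and Hoffmann (1994) showed how to meet that requirement without a parametric model; see also Hall and Patil (1994). Hall, Fisher and Hoffmann placed $n$ random sites in a window of size $\lambda$, with $\lambda$ growing more slowly than $n$. They found that a kernel estimator attains the rate $\lambda^{-1/2}$ typical of parametric methods, which suggests that little is lost by giving up the model.

Their result does not settle whether anything is lost in prediction. When the sites are dense, the kriging variance can be far smaller than the error in the estimated covariance. Indeed, kriging intervals built from their positive semidefinite estimator can have coverage tending to zero; see Remark 3.2. In this paper we determine how large the window must be for nonparametric kriging to be efficient, and how quickly the cost of estimation then disappears.

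Most theory for kriging with an incorrect covariance treats a fixed misspecification or a parametric family. Stein (1988) proved efficiency under equivalence of Gaussian measures, and Kirchner and Bolin (2022) gave necessary and sufficient conditions for uniform efficiency. Putter and Young (2001) allowed estimated covariances under a contiguity condition, which they verified in parametric models. Bachoc (2014) treated parametric plug-in prediction on expanding domains.

Among nonparametric results, Siviero, Chautru and Clémençon (2022) bounded the absolute excess risk of kriging when an isotropic covariance is estimated on a regular grid. Wang and Ghosh (2026) proved uniform consistency of an isotropic sieve estimator when the covariance matrices are well conditioned. Meyer and Musco (2020) obtained guarantees within a constant factor for kernel selection under adversarial noise. We know of no earlier result giving either the necessary window size or the optimal relative error.

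Our setting is as follows. Let $X$ be a zero-mean stationary Gaussian field on $\mathbb R^d$ with covariance

$$\rho(t)=\tau\,1\{t=0\}+\int e^{i\omega\cdot t}f(\omega)\,d\omega. \tag{1.1}$$

Here $\tau\ge0$ is the nugget and $f$ is the spectral density. Put $t_i=\lambda^{1/d}U_i$, where $U_0,U_1,\ldots$ are independent of each other and of $X$, with a fixed bounded density on $[0,1]^d$. We assume $1\le\lambda=\lambda(n)\le n$ and write $\nu=n/\lambda$. The data are the pairs $(t_i,Y_i)$, $1\le i\le n$, with $Y_i=X(t_i)$.

For a covariance $\gamma$, let $\mu_\gamma$ and $\sigma_\gamma^2$ be the simple kriging predictor and kriging variance at $t_0$, computed from all the data as though $\gamma$ were correct. Define

$$L(\gamma)=\frac{(\mu_\gamma-\mu_\rho)^2}{\sigma_\rho^2}+\Big(\frac{\sigma_\gamma}{\sigma_\rho}-1\Big)^2. \tag{1.2}$$

Given the data and $t_0$, a predictor $\hat\mu$ has mean squared error $\sigma_\rho^2+(\hat\mu-\mu_\rho)^2$. Thus the first term in (1.2) is the relative excess prediction error. If $L(\hat\rho)\to0$ in probability, then plug-in kriging is efficient and its prediction intervals have asymptotically correct conditional coverage.

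For compactly supported covariances satisfying conditions (C1)–(C3) below, and for $\lambda/\log n\to\infty$, we construct $\hat\rho$ with $L(\hat\rho)=O_p(\varepsilon)$, where

$$\varepsilon=(\log n/\lambda)^{1/2}.$$

For uniform sites and $\lambda\le n/\log n$, no predictor improves on this order uniformly. If the sites are uniform and $\lambda/\log n$ does not diverge, then every method is inefficient for some fixed covariance in the class.

The rate has a simple informal explanation. Retain the spectrum on the set of frequencies, of volume $V$, where it is highest. At random sites the remainder acts as a nugget, with relative error of order $\nu/V$. The retained part may lie far above the sampling rate, and locating it costs about $V\log n$ in log-likelihood. Balancing $\nu/V$ against $n^{-1}V\log n$ gives $\varepsilon$.

Several ingredients come from elsewhere. Random sampling turns aliasing into a flat noise term [Masry (1978)], and the spectral tail of a kernel acts as a ridge [Bartlett, Long, Lugosi and Tsigler (2020); Mei, Misiakiewicz and Montanari (2022)]. We use penalized likelihood in the manner of Barron and Cover (1991), and the double sample of Vapnik and Chervonenkis (1971). A rate of similar form was found by Soloff, Guntuboyina and Jordan (2020) for sign-constrained precision matrices estimated from independent replicates.

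Section 2 constructs the estimator. Section 3 states and discusses the theorems, and Section 4 proves them.

## 2. Construction of the estimator

For a covariance of the form (1.1), put

$$T(v)=T_\rho(v)=\tau+\inf_{|S|\le v}\int_{S^c}f,$$

where $|S|$ is Lebesgue measure. This is the variance that remains after the best set of frequencies of volume $v$ has been removed. For an integer $A\ge2$, let $\mathcal C(A)$ be the class of covariances such that

- (C1) $\rho$ vanishes outside $[-1,1]^d$, and $A^{-1}\le\rho(0)\le A$;
- (C2) $f(\omega)\le A(1+|\omega|)^{-1/A}$ for all $\omega$;
- (C3) $T(v)\le A\,T(2v)$ for all $v>0$.

We need two elementary facts. First,

$$T(v)\le\tau+\int\min(f,h)\le hv+T(v)\qquad\text{if } h\ge T(v)/v. \tag{2.1}$$

The upper bound follows from the definition of $T$. For the lower bound, either $|\{f>h\}|\ge v$, so that the integral is at least $hv$, or $S=\{f>h\}$ is admissible in that definition.

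Second, let $\rho_c$ be the continuous part of $\rho$. Under (C1), for $\Lambda\ge1$, $h=\pi/\Lambda$ and any $u\in\mathbb R^d$,

$$\rho_c(t)=\sum_{k\in\mathbb Z^d}h^df\{h(k+u)\}\,e^{ih(k+u)\cdot t},\qquad t\in[-\Lambda,\Lambda]^d. \tag{2.2}$$

This is the Fourier expansion of $\rho_c(t)e^{-ihu\cdot t}$. It converges absolutely because the periodic extension is continuous and the coefficients are nonnegative.

Fix an even Schwartz function $\phi$ such that $\int e^{i\omega\cdot t}\phi(\omega)\,d\omega$ equals 1 on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put $B=\sup_\omega\sum_k|\phi(\omega-k)|$. Taking $\Lambda=\pi$ in (2.2) gives

$$f(\omega)=\sum_kf(k+u)\,\phi(\omega-k-u). \tag{2.3}$$

Suppose $\varepsilon\le1$, and put $V=\nu/\varepsilon$. With each $\rho\in\mathcal C(A)$ we associate a simplified covariance $\rho^\flat$. Let $\theta$ be the integer power of 2 with $T(V)/V\le\theta<2T(V)/V$, and let $q=\lceil A/\theta\rceil$. By (2.1), $|\{f>\theta\}|\le2V$. By (C1), $|f(\omega)-f(\omega')|\le A\|\omega-\omega'\|_\infty$, so $f(x)\ge2\theta$ implies $f>\theta$ on $x+[0,1/q)^d$. Hence at most $2Vq^d$ points of $q^{-1}\mathbb Z^d$ have $f\ge2\theta$. We may therefore fix $u\in q^{-1}\mathbb Z^d\cap[0,1)^d$ such that the series

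$$f_1(\omega)=\sum_k2\theta\,\big\lfloor f(k+u)/(2\theta)\big\rfloor\,\phi(\omega-k-u) \tag{2.4}$$

has at most $2V$ nonzero terms. Define

$$g(\omega)=\big[\tfrac12\{f_1(\omega)+f_1(-\omega)\}-(2B+1)\theta\big]_+,\qquad M=\rho(0)-\int g.$$

Let $\rho^\flat$ have spectral density $g$ and nugget $\tau^\flat$, where $\tau^\flat$ is $M$ rounded up to an integer power of $1+n^{-1}$. In words, we lower the spectrum, discard its negative part and return the lost variance as a nugget. By (2.3), $|f-f_1|\le2B\theta$. Together with (2.1) this gives

$$\min(f,\theta)\le f-g\le\min\{f,(4B+1)\theta\},\qquad T(V)\le M\le\tau^\flat\le C\,T(V). \tag{2.5}$$

The set $\mathcal G_A=\{\rho^\flat:\rho\in\mathcal C(A)\}$ is finite; see Step (i) of Section 4.1. Write $p_\gamma$ for the Gaussian density of $Y=(Y_1,\ldots,Y_n)^\top$ under $\gamma$, given the sites. Our estimator $\hat\rho$ is the covariance $\gamma$ that maximizes

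$$\log p_\gamma(Y)-\log\#\mathcal G_a-an\varepsilon \tag{2.6}$$

over integers $a\ge2$ and $\gamma\in\mathcal G_a$, with ties broken by a fixed ordering. It is positive definite, is symmetric in the observations, and does not require knowledge of $A$.

## 3. Asymptotic theory

We allow the true covariance to depart slightly from compact support. Let $\mathcal C(A,\eta)$ consist of those $\rho$ for which $\rho-e^{-\eta}\rho_0$ and $e^\eta\rho_0-\rho$ are positive semidefinite for some $\rho_0\in\mathcal C(A)$. This class contains $\mathcal C(A)$.

**THEOREM 3.1.** *Assume the model of Section 1, with $\lambda\le n$ and $\lambda/\log n\to\infty$. Then for every $A$,*

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{\rho\in\mathcal C(A,A\varepsilon^{1/2})}P_\rho\{L(\hat\rho)>K\varepsilon\}=0.$$

The next theorem shows that the rate cannot be improved. A *predictor* is any measurable function of the data and $t_0$.

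**THEOREM 3.2.** *Let the sites be uniformly distributed. There are $A_0$ and $c>0$, depending only on $d$, such that for all large $n$, all $1\le\lambda\le n/\log n$ and every predictor $\hat\mu$,*

$$\sup_{\rho\in\mathcal C(A_0),\ \tau=0}P_\rho\big\{(\hat\mu-\mu_\rho)^2\ge c\min(1,\varepsilon)\,\sigma_\rho^2\big\}\ge c.$$

REMARK 3.1. Given (C1), condition (C2) holds for some $A$ whenever $\rho_c$ is Hölder continuous. Condition (C3) holds for some $A$ whenever $\tau>0$. It also holds if $f(\omega)\le C(1+|\omega|)^{-\alpha}$, with $\alpha>d$, and a reverse inequality holds on a fixed proportion of every large ball about the origin. In that case $T(v)\asymp(1+v)^{1-\alpha/d}$. The spherical model is an example. In general (C3) concerns only the decreasing rearrangement of $f$, so it places no restriction on where the peaks and zeros of $f$ lie.

REMARK 3.2. The proof shows that $\sigma_\rho^2$ is of exact order $T(\nu)$ in probability for $\rho\in\mathcal C(A)$, and $T(\nu)\ge n^{-C}$. Now take $d=1$ and uniform sites. The positive semidefinite estimator of Hall, Fisher and Hoffmann has its spectrum in $[-\lambda^\beta,\lambda^\beta]$ for a fixed $\beta$, and has total mass $O_p(1)$ under their Theorem 3.2. Polynomial interpolation at the $k$ nearest sites bounds its kriging variance by $O_p\{(\lambda^\beta/\nu)^{2k}\}$, for every $k$. If $\lambda=n^\kappa$ with $0<\kappa<1/(1+\beta)$, this variance is $o_p(\sigma_\rho^2)$. The resulting intervals have coverage tending to zero.

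We turn to a fixed covariance whose range is unknown and possibly infinite. Let $\mathcal K$ be the class of finite sums of covariances of the following two kinds:

- nonzero compactly supported covariances satisfying (C2) and (C3) for some $A$;
- covariances with $\log f$ Lipschitz and $f(\omega)\asymp(1+|\omega|)^{-\alpha}$ for some $\alpha>d$.

The second kind includes every Matérn covariance. Put $R=(\lambda/\log n)^{1/(d+4)}$. Let $\tilde\rho$ be obtained by applying (2.6) to the sites $t_i/R$, with $\lambda/R^d$ in place of $\lambda$, and then restoring the original unit of length.

**THEOREM 3.3.** *Assume the model of Section 1, with $1\le\lambda\le n$.*

(a) *If $\lambda/\log n\to\infty$, then $L(\tilde\rho)\to0$ in probability for every $\rho\in\mathcal K$.*

(b) *Suppose that the sites are uniform and $\liminf\lambda/\log n<\infty$. For every sequence of predictors $\hat\mu$ there are a constant $c>0$ and a fixed, Hölder continuous, compactly supported $\rho\in\mathcal K$ such that*

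$$\limsup_{n\to\infty}P_\rho\big\{(\hat\mu-\mu_\rho)^2\ge c\,\sigma_\rho^2\big\}>0.$$

REMARK 3.3. Part (b) covers both a fixed window and a window that grows like $\log n$. The covariance in the proof has many small spectral peaks far above the sampling rate. Someone who knows their positions can exploit them, but the data do not reveal those positions. The result does not exclude efficiency on smaller windows for narrower classes, such as parametric families.

REMARK 3.4. Steps (i)–(iii) below use only second moments. Let $\bar p$ be the average of $p_\gamma$ over $\mathcal G_A$. For any zero-mean field with covariance $\rho\in\mathcal C(A)$, Gaussian or not, those steps give $n^{-1}E\log\{p_\rho(Y)/\bar p(Y)\}\le C\varepsilon$. Thus the sequential forecasts defined by $\bar p$ have average logarithmic loss at most $C\varepsilon$ above that of kriging with the true covariance. The theorems themselves require Gaussianity and a known mean. We make no claim that (2.6) can be maximized in polynomial time.

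## 4. Proofs

Constants $C,c>0$ may depend on $d$, the design density, the class index and any tolerances already fixed. They never depend on $n$, $\lambda$ or the member of the class. We take $n$ large. We write $\Sigma_\gamma$ for the covariance matrix under $\gamma$ at the sites being considered, $\preceq$ for the semidefinite order, and $\|\cdot\|_{\rm HS}$ for the Frobenius norm. The matrices inverted below are almost surely nonsingular.

### 4.1. Proof of Theorem 3.1

Steps (i)–(iii) show that $\mathcal G_A$ is small and approximates well. Steps (iv) and (v) concern the random sites alone. Steps (vi)–(ix) convert a bound on the likelihood into a bound on prediction at one new site. Note that $\varepsilon\to0$, $n\varepsilon\to\infty$ and $1\le\nu\le V\le n$.

*Step (i): Size of $\mathcal G_A$.* By (C1), $f\le\pi^{-d}\rho(0)$, so $T(1)\ge1/(2A)$. Then (C3) gives $n^{-C}\le\theta\le C$. By (C2), each nonzero term of (2.4) has $|k|\le n^C$, and its integer coefficient is at most $n^C$. There are at most $n^C$ choices of $(\theta,u,\tau^\flat)$. Hence

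$$\log\#\mathcal G_A\le CV\log n=Cn\varepsilon. \tag{4.1}$$

*Step (ii): Flat spectra.* Consider a covariance of the form (1.1) with total variance $M$ and spectral density $r\le h$. Write its matrix at no more than $2n$ random sites as $M(I+G)$, where $G$ has zero diagonal. The difference of two sites has density at most $C/\lambda$, and $\int r^2\le hM$. By Plancherel's theorem,

$$E\|G\|_{\rm HS}^2\le Cn\nu h/M. \tag{4.2}$$

Now let $\gamma$ be any covariance of the form (1.1), with density $f$ and $T_\gamma(v)>0$. Keep its nugget, and take $h=T_\gamma(v)/v$ and $r=\min(f,h)$. Then $\Sigma_\gamma\succeq M(I+G)$, and $M\ge T_\gamma(v)$ by (2.1). At most $4\|G\|_{\rm HS}^2$ eigenvalues of $G$ lie below $-\frac12$. Therefore

$$E\,\#\{\text{eigenvalues of }\Sigma_\gamma\text{ below }\tfrac12T_\gamma(v)\}\le Cn\nu/v. \tag{4.3}$$

*Step (iii): Approximation.* Let $\rho\in\mathcal C(A,A\varepsilon^{1/2})$, let $\rho_0$ be the associated member of $\mathcal C(A)$, and put $\gamma=\rho_0^\flat$ and $T=T_{\rho_0}$. We show that

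$$E_\rho\log(p_\rho/p_\gamma)\le Cn\varepsilon. \tag{4.4}$$

Write $\Sigma_0=\Sigma_{\rho_0}$ and $W=\Sigma_0^{1/2}\Sigma_\gamma^{-1}\Sigma_0^{1/2}$. We have $\Sigma_0-\Sigma_\gamma=M(I+G)-\tau^\flat I$, where $G$ corresponds to $r=f-g$. Also $\Sigma_\gamma\succeq\tau^\flat I$. Hence $\|W-I\|_{\rm HS}\le\|G\|_{\rm HS}+n^{-1/2}$. By (2.5) and (4.2),

$$E\|W-I\|_{\rm HS}^2\le Cn\nu/V=Cn\varepsilon. \tag{4.5}$$

Small eigenvalues of $W$ need separate treatment. For integers $k\ge0$, (2.5) and (C3) give

$$\Sigma_\gamma\preceq\Sigma_0+\tau^\flat I\preceq\Sigma_0+CA^kT(2^kV)I.$$

So there is $C_1\ge2$ such that $x^\top\Sigma_\gamma x\le C_1A^kx^\top\Sigma_0x$ on the span of the eigenvectors of $\Sigma_0$ with eigenvalue at least $\frac12T(2^kV)$. Let $N_k$ count the eigenvalues of $W$ below $(C_1A^k)^{-1}$. The minimax principle and (4.3) give $EN_k\le C2^{-k}n\varepsilon$. For every $w>0$,

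$$w-1-\log w\le C(w-1)^2+(\log A)\,\#\{k\ge0:w<(C_1A^k)^{-1}\}.$$

Summing over the eigenvalues of $W$ proves (4.4) when $\rho=\rho_0$.

In general, $\Sigma_\rho=\Sigma_0^{1/2}(I+D)\Sigma_0^{1/2}$ with $\|D\|_{\rm op}\le C\varepsilon^{1/2}$. Replacing $\rho_0$ by $\rho$ increases twice the conditional Kullback–Leibler divergence by

$$\operatorname{tr}\{(W-I)D\}+\operatorname{tr}D-\log\det(I+D)\le\|W-I\|_{\rm HS}^2+Cn\varepsilon.$$

Now (4.4) follows from (4.5).

*Step (iv): Most eigenvalues have the same order.* Fix $a$. Let $\gamma$ belong to $\mathcal G_a$ or to $\mathcal C(a,1)$. Choose a $\rho_0\in\mathcal C(a)$ from which it arises, and put $T=T_{\rho_0}$ and $s_\gamma=T(\nu)$. Consider $2N$ random sites, where $n/2\le N\le n$. We claim that for each $\delta\in(0,1)$ there are $K_1$ and $c$ such that, with probability at least $1-e^{-cn}$,

$$\text{at most }\delta n\text{ eigenvalues of }\Sigma_\gamma\text{ lie outside }[s_\gamma/K_1,\,K_1s_\gamma]. \tag{4.6}$$

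It suffices to treat $\gamma=\rho_0$ and $\gamma=\rho_0^\flat$. In both cases $T_\gamma\ge T$. Take $v=2^k\nu$ in (4.3), with $k$ a large constant. The expected number of eigenvalues below $\frac12a^{-k}s_\gamma$ is then at most $\delta n/4$. By interlacing, changing one site changes this number by at most 1. The bounded differences inequality [McDiarmid (1989)] shows that it exceeds $\delta n/2$ with probability at most $\exp(-\delta^2n/16)$.

For the large eigenvalues we need only consider $\rho_0$, since $\tau^\flat\le Cs_\gamma$. Put $\delta'=\delta/4$. Choose $S$ with $|S|\le\delta'\nu$ and $\tau+\int_{S^c}f\le2T(\delta'\nu)$. Use (2.2) with $\Lambda=\lambda^{1/d}$, and average over $u\in[0,1]^d$. The mean number of frequencies in $S$ is $|S|h^{-d}\le\delta'n/3$. The mean sum of the other coefficients is $\int_{S^c}f$. For some $u$, neither quantity exceeds three times its mean.

Thus $\Sigma_{\rho_0}$ is the sum of a Hermitian matrix of rank at most $\delta'n$ and a positive semidefinite matrix of trace at most $12nT(\delta'\nu)$. At most $2\delta'n$ of its eigenvalues exceed $12T(\delta'\nu)/\delta'$. By (C3) this level is at most $Cs_\gamma$, which proves (4.6).

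*Step (v): Two inequalities for rows.* Keep the setting of Step (iv). We claim that for each $\eta\in(0,1)$ there are $K$ and $c$ such that the following holds with probability at least $1-e^{-cn}$. For every real matrix $H$ with $2N$ rows $H_i$, all but at most $\eta n$ indices $i$ satisfy

$$\|H_i\|^2\le Kn^{-1}s_\gamma\operatorname{tr}(H^\top\Sigma_\gamma^{-1}H)\qquad\text{if the first }N\text{ rows vanish}, \tag{4.7}$$

$$\|H_i\|^2\le Kn^{-1}s_\gamma^{-1}\operatorname{tr}(H^\top\Sigma_\gamma H)\qquad\text{if the last }N\text{ rows vanish}. \tag{4.8}$$

Condition on the unordered set of sites, and suppose that (4.6) holds. The first $N$ sites form a uniformly random half of this set. Let $\mathcal E$ be the span of the exceptional eigenvectors in (4.6).

The sets $\{i:x_i>1\}$, $x\in\mathcal E$, have Vapnik–Chervonenkis dimension at most $\dim\mathcal E\le\delta n$. By the lemma of Sauer (1972), there are at most $(2e/\delta)^{2\delta n}$ sets of the form $J(x)=\{i:|x_i|>1\}$. Hoeffding's (1963) inequality for sampling without replacement shows that a given set $J$ satisfies

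$$\#J\le2\,\#(J\cap\mathcal I)+\eta n/8\quad\text{for both halves }\mathcal I, \tag{4.9}$$

except with probability $2\exp(-\eta^2n/128)$. If $\delta$ is small enough, (4.9) therefore holds for all the sets $J(x)$, except with exponentially small probability.

Suppose that a vector $y$ vanishes on one half $\mathcal I$, and that $\|y-x\|^2\le\eta n/8$ for some $x\in\mathcal E$. The set $Z=\{i:|y_i-x_i|>1\}$ has at most $\eta n/8$ elements and contains $J(x)\cap\mathcal I$. By (4.9), $\#J(x)\le3\eta n/8$. Outside $J(x)\cup Z$ we have $|y_i|\le2$. Rescaling shows that every $y$ vanishing on one half satisfies

$$y_i^2\le32(\eta n)^{-1}\operatorname{dist}(y,\mathcal E)^2$$

for all but $\eta n/2$ indices. The squared distance is at most $K_1s_\gamma y^\top\Sigma_\gamma^{-1}y$, and also at most $K_1s_\gamma^{-1}y^\top\Sigma_\gamma y$. This proves (4.7) and (4.8) for one column, with $\eta n/2$ exceptions and some constant $K'$.

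For general $H$, take $y=Hz$ with $z$ standard normal. We have $y_i^2\ge\|H_i\|^2/4$ with probability at least $0.6$. The quadratic form in $y$ is at most ten times the corresponding trace with probability at least $0.9$. So an index that violates the matrix inequality with $K=40K'$ violates the vector inequality with probability at least $\frac12$. There can be at most $\eta n$ such indices.

*Step (vi): Consequences of maximizing the likelihood.* Let $\ell_k(\gamma)$ be the log-likelihood ratio of $\gamma$ to $\rho$ for the first $k$ observations. Since $Ee^{\ell_n(\gamma)}=1$, with probability tending to 1 we have

$$\ell_n(\gamma)\le\log\#\mathcal G_a+an\varepsilon/2\qquad\text{for all }a\text{ and all }\gamma\in\mathcal G_a.$$

For fixed $n$, the Borel–Cantelli lemma gives the same bound for all large $a$, so the maximum in (2.6) exists almost surely. By (4.4), the negative part of $\ell_n(\rho_0^\flat)$ has mean at most $Cn\varepsilon+1$.

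Fix $\eta_0>0$. These facts and (4.1) give constants $a_0$ and $C_0$ such that $\mathcal G=\bigcup_{a\le a_0}\mathcal G_a$ satisfies $\log\#\mathcal G\le C_0n\varepsilon$, and the event

$$\mathcal A=\{\hat\rho\in\mathcal G,\ \ell_n(\hat\rho)\ge-C_0n\varepsilon\}$$

has probability at least $1-\eta_0$. This event is symmetric in the observations. From now on, assertions involving $\hat\rho$ are made on $\mathcal A$; for example, $Z=O_p(1)$ means $Z1_{\mathcal A}=O_p(1)$. All orders are uniform in $\rho$.

Since $\log\#\mathcal G=o(n)$, the conclusions of Steps (iv) and (v) hold simultaneously for all $\gamma\in\mathcal G\cup\{\rho\}$ with probability tending to 1. Also, if $Z_\gamma\ge0$ and $EZ_\gamma\le1$ for each $\gamma$, then

$$P\Big\{\max_{\gamma\in\mathcal G}\log Z_\gamma>(C_0+1)n\varepsilon\Big\}\to0. \tag{4.10}$$

Put $m=\lceil8(C_0+1)n\varepsilon/\eta_0\rceil$, $j=n-m$ and $N=j+1$. Applying (4.10) to $\exp(\ell_n-\ell_N)$ gives $\ell_N(\hat\rho)\ge-Cn\varepsilon$ with probability tending to 1.

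At the first $N$ sites, choose a matrix $F$ with $F^\top\Sigma_\rho F=I$ and $F^\top\Sigma_\gamma F=\operatorname{diag}(w_l^{-1})$. Given the sites, $z=F^\top(Y_1,\ldots,Y_N)^\top$ is standard normal, and

$$\ell_N(\gamma)=\tfrac12\sum_l\{\log w_l-(w_l-1)z_l^2\}.$$

Define

$$q_l=\frac{|w_l-1|}{\max(1,w_l)},\qquad S_\gamma=\sum_lq_l^2\{1+\max(1,w_l)z_l^2\}.$$

Gaussian integration gives

$$E\big[\exp\{\ell_N(\gamma)/2+S_\gamma/32\}\mid\text{sites}\big]=\prod_le^{q_l^2/32}\left\{\frac{(1-q_l)^{1/2}}{1-q_l/2-q_l^2/16}\right\}^{1/2}\le1,$$

where we used $(1-q)^{1/2}\le1-q/2-q^2/8$. Hence, by (4.10), with probability tending to 1,

$$S_{\hat\rho}\le Cn\varepsilon. \tag{4.11}$$

In particular, for $\gamma=\hat\rho$ all but $o(n)$ of the $w_l$ lie in $[\frac12,2]$. Combine this with (4.6), taking $\delta=\frac18$, and count codimensions in $\mathbb R^N$. There is a unit vector $x$ for which

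$$s_{\hat\rho}\asymp x^\top\Sigma_{\hat\rho}x\asymp x^\top\Sigma_\rho x\asymp s_\rho.$$

We may therefore use $s=s_\rho$ in place of $s_{\hat\rho}$ in (4.7) and (4.8).

*Step (vii): Effect of the last $m$ observations.* Write $\mu_{\gamma,k}(t)$ and $\sigma^2_{\gamma,k}(t)$ for kriging from the first $k$ observations. Let $\zeta_\gamma\in\mathbb R^m$ contain the standardized innovations of $Y_{j+1},\ldots,Y_n$ computed under $\gamma$. Let $c_\gamma(t)$ be the row vector of covariances, under $\gamma$, between $X(t)$ and $\zeta_\gamma$. Then

$$\mu_{\gamma,n}-\mu_{\gamma,j}=c_\gamma\zeta_\gamma,\qquad\sigma_{\gamma,j}^2-\sigma_{\gamma,n}^2=\|c_\gamma\|^2.$$

Doubling the last $m$ conditional variances in $p_\gamma$ gives a density whose ratio to $p_\rho$ is

$$\exp\{\ell_n(\gamma)+\|\zeta_\gamma\|^2/4-(m/2)\log2\}.$$

So (4.10) yields $\|\zeta_{\hat\rho}\|^2=O_p(n\varepsilon)$. The same bound holds for $\zeta_\rho$, which is standard normal.

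Adjoin $j$ new independent sites to $t_1,\ldots,t_j$, and let $H$ have rows $c_\gamma(t)$ at these $2j$ sites. Its first $j$ rows vanish. Moreover $H^\top\Sigma_\gamma^{-1}H\preceq I$, because under $\gamma$ this is the covariance matrix of a conditional expectation of $\zeta_\gamma$. Apply (4.7), with $j$ in place of $N$, to the matrix $(H,H\zeta_\gamma)$. The trace there is at most $m+\|\zeta_\gamma\|^2$. Each new site is distributed like $t_0$ and is independent of the data, and $\eta$ in (4.7) is arbitrary. Therefore, at $t_0$,

$$\sigma_{\gamma,j}^2-\sigma_{\gamma,n}^2+(\mu_{\gamma,n}-\mu_{\gamma,j})^2=O_p(\varepsilon s),\qquad\gamma=\rho,\ \hat\rho. \tag{4.12}$$

Repeat the argument with $\gamma=\rho$, using instead the innovations at the $j$ new sites given $Y_1,\ldots,Y_j$. The matrix $H$ now has $\operatorname{tr}(H^\top\Sigma_\rho^{-1}H)\le j$, and its squared row norms are the values of $\sigma_{\rho,j}^2$. Hence

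$$\sigma_{\rho,j}^2(t_0)=O_p(s). \tag{4.13}$$

*Step (viii): Prediction at an observed site.* At the first $N$ sites, put $Q=\Sigma_\rho^{-1}$ and $\hat Q=\Sigma_{\hat\rho}^{-1}$. Let $\alpha$ and $\hat\alpha$ be their products with $(Y_1,\ldots,Y_N)^\top$. The kriging predictor of $Y_i$ from the other $N-1$ values is $Y_i-\alpha_i/Q_{ii}$, with variance $1/Q_{ii}$. The same formulae apply under $\hat\rho$.

In the notation of Step (vi), $Q=FF^\top$ and $\hat Q=F\operatorname{diag}(w_l)F^\top$. Let $D$ be the matrix $\operatorname{diag}(w_l^{1/2}-1)$ with the extra column $((w_l-1)z_l)_l$ appended, and put $H=FD$. Then

$$(\hat Q_{ii}^{1/2}-Q_{ii}^{1/2})^2+(\hat\alpha_i-\alpha_i)^2\le\|H_i\|^2.$$

Split $H=H'+H''$ by retaining the rows of $D$ with $w_l\le1$ and $w_l>1$, respectively. We have

$$\operatorname{tr}(H'^\top\Sigma_\rho H')=\sum_{w_l\le1}\{(1-w_l^{1/2})^2+(1-w_l)^2z_l^2\}\le S_{\hat\rho},$$

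$$\operatorname{tr}(H''^\top\Sigma_{\hat\rho}H'')=\sum_{w_l>1}\{(1-w_l^{-1/2})^2+w_l^{-1}(w_l-1)^2z_l^2\}\le S_{\hat\rho}.$$

Adjoin $N$ independent sites and pad the matrices with zero rows. Apply (4.8) to $H'$ under $\rho$, to $H''$ under $\hat\rho$, and to $(F,Fz)$ under $\rho$. The last of these has trace $N+\|z\|^2$ and squared row norms $Q_{ii}+\alpha_i^2$. Each resulting bound holds for all but an arbitrarily small proportion of the indices.

The observations are exchangeable, and $\hat\rho$ and $\mathcal A$ are symmetric. So $(Q_{ii},\hat Q_{ii},\alpha_i,\hat\alpha_i,1_{\mathcal A})$ has the same law for every $i\le N$. Using (4.11), we obtain

$$s(\hat Q_{NN}^{1/2}-Q_{NN}^{1/2})^2+s(\hat\alpha_N-\alpha_N)^2=O_p(\varepsilon),\qquad s(Q_{NN}+\alpha_N^2)=O_p(1). \tag{4.14}$$

Now $1/Q_{NN}$ has the law of $\sigma^2_{\rho,j}(t_0)$. By (4.13) and (4.14), both are of exact order $s$ in probability. Let $L_j(\gamma,t)$ be the loss (1.2) at $t$, computed from the first $j$ observations. The kriging formulae and (4.14) give

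$$L_j(\hat\rho,t_{j+1})=O_p(\varepsilon). \tag{4.15}$$

*Step (ix): Prediction at a new site.* The site in (4.15) was used to fit $\hat\rho$, so one more argument is needed. Choose $K$ such that

$$P\{\mathcal A,\ L_j(\hat\rho,t_{j+1})>K\varepsilon\}\le\eta_0.$$

Let $\pi_\gamma$ be the probability that $L_j(\gamma,t_0)>K\varepsilon$, given the first $j$ observations. Let $\hat\pi_\gamma$ be the proportion of $t_{j+1},\ldots,t_n$ at which that inequality holds. By symmetry, $E(1_{\mathcal A}\hat\pi_{\hat\rho})\le\eta_0$.

For fixed $\gamma$, the variable $m\hat\pi_\gamma$ is conditionally binomial. Chernoff's bound gives

$$P(\pi_\gamma>\eta_0,\ \hat\pi_\gamma<\pi_\gamma/2)\le e^{-m\eta_0/8}.$$

By the choice of $m$, the sum of these bounds over $\mathcal G$ tends to 0. Since $t_0$ is independent of the data,

$$P\{\mathcal A,\ L_j(\hat\rho,t_0)>K\varepsilon\}=E(1_{\mathcal A}\pi_{\hat\rho})\le3\eta_0+o(1).$$

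Finally, use (4.12) and the order of $\sigma_{\rho,j}^2(t_0)$ to pass from $j$ observations to $n$. For a sufficiently large $K'$, this gives $P\{L(\hat\rho)>K'\varepsilon\}\le5\eta_0+o(1)$. As $\eta_0$ is arbitrary, the theorem follows. □

### 4.2. Proof of Theorem 3.2

In this subsection $\varepsilon$ stands for $\min\{1,(\log n/\lambda)^{1/2}\}$, and constants depend only on $d$. By hypothesis, $\nu\ge\log n$.

Fix an even Schwartz probability density $k_0$ whose characteristic function $k_0^\dagger$ vanishes outside $[-1,1]^d$. Put $w(t)=e^{-|t|}k_0^\dagger(t)$. This is a Lipschitz covariance with $w(0)=1$ and spectral density $f_w(\omega)\asymp(1+|\omega|)^{-d-1}$.

Let $J=\lceil\nu/\varepsilon\rceil$, so that $n^{1/3}\le J\le n$ and $\nu/J\asymp\varepsilon$. Let $b\ge12$ be a constant, to be chosen in Step (iv), and put $\Omega=3Jn^b$. Take $\xi_1,\ldots,\xi_J$ independent, with $\xi_l$ uniform on $[2ln^b,(2l+1)n^b]$. Writing $t^{(1)}$ for the first coordinate of $t$, define

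$$\kappa(t)=w(\Omega t)+J^{-1}w(t)\sum_{l=1}^J\cos(\xi_lt^{(1)}). \tag{4.16}$$

We prove a more general assertion, which is also needed for Theorem 3.3. Let $\beta>0$, and let $\rho_*$ be a nonrandom covariance satisfying

$$\rho_*(0)-\rho_*(t)\le\beta(4+\nu^{1/d}|t|). \tag{4.17}$$

Then for $\rho=\rho_*+\beta\kappa$ and every predictor,

$$P\{(\hat\mu-\mu_\rho)^2\ge c\varepsilon\sigma_\rho^2\}\ge c, \tag{4.18}$$

where the probability includes the randomness of $\xi$. Theorem 3.2 follows from the case $\rho_*=0$, $\beta=1$, together with Step (i). In proving (4.18) we may assume $\beta=1$.

*Step (i): Membership of $\mathcal C(A_0)$.* The first term of (4.16) has spectral density $\Omega^{-d}f_w(\omega/\Omega)\le C(1+|\omega|)^{-d}$. The density of the second term is at most $C/J$, since the $\xi_l$ are separated. It is also at most $C|\omega|^{-d-1}$ for $|\omega|\ge2\Omega$. As $\Omega\le3J^{3b+3}$, the density of $\kappa$ satisfies

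$$f_\kappa(\omega)\le C(1+|\omega|)^{-1/(3b+3)}. \tag{4.19}$$

Let $B_v$ be the ball of volume $v$ about the origin. Using only the first term of (4.16) for the lower bound, we also have

$$c\min(1,\Omega v^{-1/d})\le T_\kappa(v)\le\int_{B_v^c}f_\kappa\le C\min(1,\Omega v^{-1/d}). \tag{4.20}$$

Thus there is an $A_0$ such that $\kappa\in\mathcal C(A_0)$ for every $\xi$.

*Step (ii): The sites.* Write $x_i=t_i^{(1)}$ and $w_{ij}=w(t_i-t_j)$. Say that $t_i$ has a neighbour if some $t_j$, with $j\ge1$ and $j\ne i$, lies within distance $C_1\nu^{-1/d}$ of it. Let $\Gamma$ be the event that $t_0,\ldots,t_n$ have the following properties.

1. Each site has at most $C\nu$ sites within sup-norm distance 1.
2. Every $|x_i-x_j|$ with $i\ne j$ is at least $n^{-6}$. So is every $|(x_i-x_j)\pm(x_{i'}-x_{j'})|$ with $\{i,j\}$ and $\{i',j'\}$ distinct pairs.
3. The site $t_0$ has a neighbour, and at least $c\nu$ of the other sites have a neighbour and satisfy $w_{0i}^2\ge\frac12$.

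The first property has probability tending to 1, by Chernoff's bound. The second fails with probability $O(n^{-2})$.

For the third, take a cube of small fixed side, inside the window, with a vertex at $t_0$. With probability tending to 1 it contains at least $2c\nu$ sites. The sites without a neighbour are $C_1\nu^{-1/d}$-separated, so for large $C_1$ at most $c\nu$ of them lie in the cube. For large $C_1$, the site $t_0$ also has a neighbour with probability at least $\frac34$. Hence $P(\Gamma)\ge\frac12$.

On $\Gamma$, the term $w(\Omega t)$ contributes the identity matrix. The covariance matrix of $X(t_0),\ldots,X(t_n)$ is therefore $\Sigma^\circ+G\succeq I$, where

$$\Sigma^\circ=\Sigma_{\rho_*}+2I,\qquad G=\sum_l(R^l-J^{-1}I),\qquad R^l_{ij}=J^{-1}w_{ij}\cos\{\xi_l(x_i-x_j)\}.$$

Each $R^l$ is positive semidefinite, and the first property gives

$$\|R^l\|_{\rm op}\le C\nu/J\le C,\qquad\|R^l\|_{\rm HS}^2\le Cn\nu/J^2\le C\log n. \tag{4.21}$$

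Write $E'$ for expectation given the sites. Since $|E\cos(\xi_lx)|\le2n^{-b}/|x|$, the second property gives $\|E'R^l\|_{\rm op}\le2/J$. For $i\ne j$ and $i'\ne j'$, it also gives

$$E'(G_{ij}G_{i'j'})=(2J)^{-1}w_{ij}^2\,1\big[\{i,j\}=\{i',j'\}\big]+O(n^{6-b}). \tag{4.22}$$

*Step (iii): Moments.* Work on $\Gamma$. Let $\mu^\circ$ be the kriging predictor under $\Sigma^\circ$, which does not involve $\xi$. Write its error as $e=\sum_{i=0}^na_iX(t_i)$, with $a_0=1$. Let $Q$ be the inverse of the block of $\Sigma^\circ$ indexed by $1,\ldots,n$, so that $\|Q\|_{\rm op}\le\frac12$.

By (4.17), predicting from a neighbour has bounded error variance under both $\Sigma^\circ$ and $\Sigma^\circ+G$. Therefore

$$\sigma_\rho^2\le C,\qquad2\|a\|^2\le a^\top\Sigma^\circ a\le C,\qquad Q_{ii}\ge c\ \text{ if }t_i\text{ has a neighbour}.$$

Put $\Delta=\mu_\rho-\mu^\circ=E'(e\mid Y,\xi)$. Given $\xi$, the covariance of $e$ and $Y_i$ is $(Ga)_i$. Since the covariance matrix of $Y$ dominates $I$, (4.22) yields

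$$E'\Delta^2\le E'\|Ga\|^2\le C\nu/J+O(n^{9-b})\le C\varepsilon. \tag{4.23}$$

Define $\psi_l=\sum_{i\ge1}R^l_{0i}(QY)_i$ and $\psi=\sum_l\psi_l$. By (4.22) and the third property of $\Gamma$,

$$\begin{aligned}E'(\Delta\psi)=E'(e\psi)&=\sum_{i,j\ge1}\sum_{k\ge0}Q_{ij}a_kE'(G_{0i}G_{jk})\\&=(2J)^{-1}\sum_{i\ge1}w_{0i}^2Q_{ii}+O(n^{9-b})\ge c\varepsilon.\end{aligned} \tag{4.24}$$

We also need a fourth moment. Write $\psi_l=y^\top Y$. The vector $y$ depends on $\xi$ only through $\xi_l$, and $\|y\|^2\le C\nu/J^2$. Given $\xi$, the variable $\psi_l$ is centred normal with variance at most

$$C\nu/J^2+\sum_{l'}y^\top R^{l'}y,$$

the matrices here being restricted to the indices $1,\ldots,n$. Given $\xi_l$, the summands are independent and lie in $[0,C\|y\|^2]$. Their total mean is at most $C\|y\|^2$. Their sum thus has second moment at most $C\|y\|^4$, and so

$$E'\psi_l^4\le C\nu^2/J^4. \tag{4.25}$$

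*Step (iv): The data do not locate $\xi_l$.* Let $\Gamma'\supseteq\Gamma$ be the event that the first two properties hold for $t_1,\ldots,t_n$. Condition on such sites and on all $\xi_{l'}$ with $l'\ne l$.

Let $Z(\xi_l)$ be the likelihood ratio of $Y$ relative to the Gaussian law obtained by omitting $R^l$ from its covariance matrix. Let $\bar Z$ be the prior mean of $Z$. The posterior density of $\xi_l$ with respect to its prior is $Z/\bar Z$. Since $\bar Z$ is the density of $Y$ relative to the reference law, $P(\bar Z<n^{-12})\le n^{-12}$.

At the true value of $\xi_l$, the variable $\log Z(\xi_l)$ has the distribution of

$$\tfrac12\sum_i\{r_iz_i^2-\log(1+r_i)\}.$$

Here the $z_i$ are independent standard normal variables, and the $r_i$ are the eigenvalues of $R^l$ relative to the reference covariance. That covariance dominates $I$. So (4.21) gives $0\le r_i\le C$ and $\sum r_i^2\le C\log n$.

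It follows that $EZ(\xi_l)^c\le n^C$ for a small $c>0$, with constants that do not depend on $b$. Hence there is $b_0\ge0$, also free of $b$, such that the posterior mass of $\{Z/\bar Z>n^{b_0}\}$ has expectation at most $2n^{-12}$. Choose $b=b_0+12$.

Let $\chi$ be the characteristic function of the posterior. Off the exceptional set, the posterior has Lebesgue density at most $n^{-12}$. By Plancherel's theorem, this part of $\chi$ has squared $L^2$ norm at most $2\pi n^{-12}$. The coordinate $x_0$ has density at most 1 and is independent of the data and $\xi$. Therefore

$$E\{1_{\Gamma'}|\chi(x_0-x_i)|^2\}\le Cn^{-12}.$$

Let $\bar\psi_l$ be the conditional mean of $\psi_l$ given $Y$, all the sites and the other frequencies. Then

$$|\bar\psi_l|\le J^{-1}\sum_i|\chi(x_0-x_i)|\,|(QY)_i|.$$

On $\Gamma$, each $(QY)_i$ is conditionally normal with variance at most $Cn$. Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Since $|\chi|\le1$, Hölder's inequality gives

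$$\sum_l\|1_\Gamma\bar\psi_l\|_2\le Cn\cdot n^{-3}\cdot n^{1/2}=Cn^{-3/2}. \tag{4.26}$$

*Step (v): Completion.* Let $\mathcal F_l$ be generated by $Y$, the sites and $\xi_1,\ldots,\xi_l$. Define the martingale sum

$$\Psi=1_\Gamma\sum_l\{\psi_l-E(\psi_l\mid\mathcal F_{l-1})\}.$$

Then $E(\Psi\mid\mathcal F_0)=0$. Burkholder's inequality [Hall and Heyde (1980)] and (4.25) give

$$\|\Psi\|_4^2\le C\sum_l\|1_\Gamma\psi_l\|_4^2\le C\varepsilon.$$

Since $E(\psi_l\mid\mathcal F_{l-1})=E(\bar\psi_l\mid\mathcal F_{l-1})$, results (4.23), (4.24) and (4.26) give $E(\Psi\Delta)\ge c\varepsilon$.

Let $D$ be $\hat\mu-\mu^\circ$ clipped to the interval $[-K\varepsilon^{1/2},K\varepsilon^{1/2}]$. This variable is $\mathcal F_0$-measurable, so

$$E\{\Psi(\Delta-D)\}\ge c\varepsilon.$$

Put $\mathcal B=\Gamma\cap\{|\hat\mu-\mu_\rho|>\delta\varepsilon^{1/2}\}$. By (4.23), the event $\Gamma\cap\{|\Delta|>K\varepsilon^{1/2}\}$ has probability at most $CK^{-2}$, and on it $|\Delta-D|\le2|\Delta|$. On the rest of $\Gamma$,

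$$|\Delta-D|\le\min(|\hat\mu-\mu_\rho|,\,2K\varepsilon^{1/2}).$$

Hölder's inequality now gives

$$c\varepsilon\le C\varepsilon\{K^{-1/2}+\delta+KP(\mathcal B)^{3/4}\}.$$

Taking $K$ large and $\delta$ small bounds $P(\mathcal B)$ away from zero. Since $\sigma_\rho^2\le C$ on $\Gamma$, this proves (4.18). □

### 4.3. Proof of Theorem 3.3

For part (a), the rescaled field has covariance $\rho(R\,\cdot)$ and is observed in a window of volume $R^4\log n$. Its value of $\varepsilon$ is $R^{-2}\to0$. The loss is unaffected by rescaling. By Theorem 3.1, it suffices to show that $\rho(R\,\cdot)\in\mathcal C(A,A/R)$ for some fixed $A$ and all large $R$.

Multiply each summand of the second kind by $k_0^\dagger(t/R)$, with $k_0$ as in Section 4.2. The product vanishes outside $[-R,R]^d$ and has spectral density

$$f_R(\omega)=\int f(\omega-u/R)\,k_0(u)\,du.$$

The hypotheses on $f$ give $|f(\omega-u)/f(\omega)-1|\le C|u|(1+|u|)^\alpha$. Hence $|f_R/f-1|\le C/R$. In particular, $f_R$ satisfies (C2) and (C3) with a constant that does not depend on $R$.

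Both conditions are preserved under finite sums, with a change of constant. For (C3) this follows from

$$T_{\rho_1+\rho_2}(2v)\le T_{\rho_1}(v)+T_{\rho_2}(v)\le T_{\rho_1+\rho_2}(v).$$

Finally, rescaling replaces $f$ by $R^{-d}f(\cdot/R)$ and $T(v)$ by $T(v/R^d)$. For $R\ge1$ this preserves (C2) and (C3), which proves (a).

For part (b), choose $n_1<n_2<\cdots$ along which $\lambda/\log n$ is bounded. Let $\kappa_k$ be independent random covariances of the form (4.16), built for $n=n_k$, with parameters $\nu_k$ and $\Omega_k$. Put

$$\beta_k=\nu_k^{-1/(2d)},\qquad\rho=\sum_k\beta_k\kappa_k.$$

We have $\kappa_k(0)-\kappa_k(t)\le\min(4,C\Omega_k|t|)$. Since $\nu_k\to\infty$, we may take the $n_k$ to grow so quickly that

$$\beta_{k+1}\le\beta_k/2,\qquad C\sum_{k'<k}\beta_{k'}\Omega_{k'}\le\beta_k\nu_k^{1/d}.$$

Then $\rho_*=\rho-\beta_k\kappa_k$ satisfies (4.17) with $\beta=\beta_k$. Apply (4.18) conditionally on $\rho_*$, noting that $\varepsilon$ is bounded away from zero along the sequence. For some $c>0$ and all large $k$, at sample size $n_k$,

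$$E\,P_\rho\{(\hat\mu-\mu_\rho)^2\ge c\sigma_\rho^2\}\ge c.$$

By the reverse Fatou lemma, the upper limit of these probabilities is positive for some realization of $\rho$.

It remains to check that every realization has the stated properties. It vanishes outside $[-1,1]^d$, and (4.19) gives (C2). Summing (4.20) gives

$$T_\rho(v)\asymp\sum_k\beta_k\min(1,\Omega_kv^{-1/d}),$$

which implies (C3). Lastly, $\Omega_k\le\beta_k^{-C}$ for large $k$, so $\sum_k\beta_k\Omega_k^\delta<\infty$ for some $\delta\in(0,1)$. Thus $\rho(0)-\rho(t)\le C|t|^\delta$, and $\rho$ is Hölder continuous. □
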